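\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{Global FDR control for online anomaly detection:\\
a short proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kr\"onert, C\'elisse and Hattab showed that the Benjamini--Hochberg
procedure, run on a sliding window at a suitably reduced level, controls
the False Discovery Rate (FDR) of an infinite time series. A
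self-contained proof of their theorem is given in less than a page, for
all three types of $p$-values it covers. The earlier proof rests on the
leave-one-out identity for step-up procedures. This identity turns out to
be unnecessary: it is enough that lowering $p$-values cannot reduce the
number of rejections. The exact law of the empirical $p$-values is not
needed either. As a result, the proof also allows tied scores and removes
an arithmetic constraint on the level.
\end{abstract}

\section{Introduction}

\subsection{Context}
An online anomaly detector decides, as each observation arrives, whether
to raise an alarm. Its users need the share of false alarms to be small
over the whole life of the system. The detector of Kr\"onert, C\'elisse
and Hattab \cite{KCH} compares the current $p$-value with the
Benjamini--Hochberg (BH) threshold \cite{BH} of the last $m$ $p$-values.
Their main result (Theorem~3, ``Global FDR control using
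$mBH_\alpha$'') says how to choose the level of BH and the size of the
calibration set so that the FDR of the infinite series is at most
$(1-\pi)\alpha$, where $\pi$ is the frequency of anomalies. The aim here
is a simpler proof of this result.

\subsection{Related works}
In the offline setting, the FDR of BH with a shared calibration set has
been bounded through positive dependence \cite{Bates}, a supermartingale
\cite{MR}, and leave-one-out arguments \cite{MLMR,JC}. Tied scores are
treated in \cite{Choi}, and the special role of calibration sizes $n$ for
which $\alpha(n+1)/m$ is an integer appears in \cite{MR}.

A leave-one-out argument sets one $p$-value to zero and, if the
calibration set is shared, adjusts the others. Its central step is an
identity: the original $p$-value passes the original BH threshold if and
only if it passes the new one, and in that case the two thresholds agree.
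For independent $p$-values this technique is classical \cite{FZ} and
gives the mean number of false rejections \cite{HJ}. Rejection counts
with one $p$-value set to zero are also used for batches of tests in
\cite{Zrnic}, which contains a bound on the marginal FDR (mFDR) of BH
under independence.

The proof in \cite{KCH}, whose results are reused in \cite{KHC}, is the
only proof of the global theorem known to us. It computes the mFDR of a
window exactly. For this it imports the leave-one-out identity
\cite[Lemma~D.6]{MLMR}, checks its hypotheses, uses the independence of a
rank from the unordered sample, and evaluates the law of an empirical
$p$-value on the BH grid through fractional parts. It then conditions on
the labels and applies a covariance inequality. The contributions of the
present work are the following.
\begin{itemize}
\item The exact computation is replaced by one pointwise inequality
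between two rejection counts and by a count of ranks. The only outside
results used are the strong law of large numbers and the
super-uniformity of a true $p$-value.
\item With no extra step, the theorem extends to tied scores, to levels
$\alpha'$ for which $\nu m/\alpha'$ is not an integer, and to the
step-down version of BH, for which the leave-one-out identity is false.
\end{itemize}
The tools themselves are known. The passage from the series to one window
follows \cite{KCH}. The symmetry of the adjusted $p$-values is taken from
\cite{MLMR}; see also \cite{JC}. The count of ranks is the usual argument
for the validity of conformal $p$-values \cite{ABB}. Bounding a monotone
statistic by setting a $p$-value to zero is familiar from adaptive FDR
control \cite{BKY,BR}. What is added is the observation that, for this
theorem, monotonicity can take the place of the leave-one-out identity.

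\subsection{Description of the paper}
Section~\ref{sec:setting} defines the model and the detector.
Section~\ref{sec:local} bounds the probability of one false alarm, and
Section~\ref{sec:global} states the global control.
Appendix~\ref{app:statement} compares the statement with the one printed
in \cite{KCH}, which needs two corrections. Appendix~\ref{app:proofs}
contains the proofs and does not depend on Appendix~\ref{app:statement}.

\section{The online anomaly detector}\label{sec:setting}

\subsection{Statistical framework}
The pairs $(A_t,X_t)$, $t\in\mathbb Z$, are i.i.d. The label $A_t$ is
Bernoulli with parameter $\pi<1$ (if $\pi=1$ there are no false alarms).
Given $A_t$, the observation $X_t$ has law $\mathcal P_{A_t}$, and it is
called normal if $A_t=0$. The variables $Z_{t,\ell}$, $1\le\ell\le n$,
are i.i.d.\ with law $\mathcal P_0$ and independent of the series. A
measurable real score function $a$ is fixed, and $S_t=a(X_t)$. No
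continuity is assumed.

For decisions $D_t\in\{0,1\}$, and with $0/0=0$, put
\[
\FDP_1^T=\frac{\sum_{t=1}^T(1-A_t)D_t}{\sum_{t=1}^T D_t},
\qquad
\FDR_1^\infty=\EE\Big[\lim_{T\to\infty}\FDP_1^T\Big].
\]
Times $t\le0$ serve only to fill the first windows. Any other start-up
rule changes finitely many decisions and does not affect the results.

\subsection{Description of the method}
The empirical $p$-value of a score $s$ with respect to calibration scores
$c_1,\dots,c_n$ is $\frac1n\#\{\ell:c_\ell\ge s\}$. At time $t$ the
detector forms a vector $\mathbf p_t=(p_{t,1},\dots,p_{t,m})$. The entry
$p_{t,j}$ concerns the time $u=t-m+j$ and is defined in one of three
ways.
\begin{enumerate}
\item \textbf{True $p$-values.} $p_{t,j}=G(S_u)$, where
$G(s)=\mathcal P_0\{x:a(x)\ge s\}$.
\item \textbf{Independent calibration sets.} $p_{t,j}$ is the empirical
$p$-value of $S_u$ with respect to $a(Z_{u,1}),\dots,a(Z_{u,n})$.
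\item \textbf{Sliding calibration set.} $p_{t,j}$ is the empirical
$p$-value of $S_u$ with respect to $C_{t,1},\dots,C_{t,n}$, where
\[
C_{t,\ell}=(1-A_v)S_v+A_v\,a(Z_{t,\ell}),\qquad v=t-m-n+\ell .
\]
\end{enumerate}
In cases 2 and 3, the calibration scores are i.i.d., have the law of a
normal score, and are independent of the labels and observations of the
window. In all cases the entries of $\mathbf p_t$ are exchangeable.

\begin{definition}[BH on a sliding window \cite{BH,KCH}]
Fix $\alpha'>0$. For $x\in\mathbb R^m$, let $r(x)$ be the largest
$k\in\{0,\dots,m\}$ such that at least $k$ entries of $x$ are at most
$\alpha'k/m$. The decision at time $t$ is
\[
D_t=\one\big[p_{t,m}\le\alpha'\,r(\mathbf p_t)/m\big].
\]
\end{definition}

By its definition, $r$ is symmetric and nonincreasing in each entry. In
cases 2 and 3 it is assumed throughout that, for some integer $\nu\ge1$,
\begin{equation}\label{eq:n}
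n<\nu m/\alpha'\le n+1 .
\end{equation}
This includes the choice $n=\nu m/\alpha'-1$ of \cite{KCH}.

\section{Local control of the false alarm probability}\label{sec:local}

All windows have the same law, so consider the one ending at $t=m$ and
write $\mathbf p_m=(p_1,\dots,p_m)$. Let $\PP_0$ and $\EE_0$ denote
probability and expectation given $A_m=0$. Define $\mathbf p'$ by
$p'_m=0$ and, for $j<m$,
\begin{equation}\label{eq:pprime}
p'_j=\begin{cases}
p_j&\text{in cases 1 and 2},\\
p_j-\frac1n\one[S_j>S_m]&\text{in case 3}.
\end{cases}
\end{equation}
The two rejection counts that appear in the theorem of \cite{KCH} are
\[
R=r(\mathbf p_m),\qquad R^*=r(\mathbf p')\ge1 .
\]

\begin{proposition}\label{prop:local}
In each of the three cases,
$\;m\,\PP_0(D_m=1)\le\alpha'\,\EE_0R^*$.
\end{proposition}

The proof, in Appendix~\ref{app:local}, starts from $R\le R^*$. This
inequality would not suffice for the FDR of a single window, because the
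contribution $\one[p_m\le\alpha'R/m]/R$ of a normal point is not monotone
in $R$. That is why offline proofs use the leave-one-out identity. Over
an infinite series, the denominator of the FDP averages out to a
constant. Only the indicator is left, and it is monotone in $R$.

\section{Global control of FDR}\label{sec:global}

\begin{theorem}[Global FDR control, after {\cite[Theorem~3]{KCH}}]
\label{thm:main}
In any of the three cases, suppose that $\EE R>0$ and
\begin{equation}\label{eq:level}
\alpha'\,\frac{\EE_0R^*}{\EE R}\le\alpha .
\end{equation}
Then $\FDP_1^T$ converges almost surely to a constant, and
\[
\FDR_1^\infty=\lim_{T\to\infty}\EE\,\FDP_1^T\le(1-\pi)\alpha .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:global}.

In \eqref{eq:level}, the position whose $p$-value is set to zero is fixed
first and then conditioned to be normal. The wording of \cite{KCH} also
allows the labels to be drawn first and a normal position to be picked
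among them. To cover this reading, let $m_0$ be the number of normal
points in the window. For $1\le k\le m$, let $g(k)$ be the mean of $R^*$
when the labels are fixed and $k$ points are normal, including the one
set to zero. By symmetry, their positions do not matter. The mean of
$R^*$ in this reading is $\EE[g(m_0)\mid m_0\ge1]$, or $\EE g(m_0)$ if a
value $g(0)$ is fixed by convention.

\begin{corollary}\label{cor:reading}
If $g$ is nonincreasing, Theorem~\ref{thm:main} remains true with either
of these two means in place of $\EE_0R^*$.
\end{corollary}

The proof is given in Appendix~\ref{app:cor}. The assumption on $g$ is
the one under which the factor $1-\pi$ is obtained in
\cite[Proposition~2]{KCH}. Appendix~\ref{app:statement} shows that it
cannot be removed from the corollary. Theorem~\ref{thm:main} does not
need it.

The proofs use only four properties of $r$: it is symmetric, it is
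nonincreasing, it is positive when an entry is zero, and at least $r(x)$
entries of $x$ are at most $\alpha'r(x)/m$. They therefore apply
unchanged to the step-down count
$\max\{k:x_{(j)}\le\alpha'j/m\text{ for all }j\le k\}$. For this count
the leave-one-out identity fails: in case 1 with $m=2$ and
$p_1=p_2=\alpha'$, one has $R=0$ and $R^*=2$.

\section{Conclusion}
The global guarantee of \cite{KCH} is a ratio of two bounds. A normal
point raises an alarm with probability at most $\alpha'\EE_0R^*/m$, and
an arbitrary point does so with probability at least $\EE R/m$. Neither
bound needs an exact analysis of BH. As in \cite{KCH}, the guarantee is
asymptotic, and in case 3 it concerns a calibration set cleaned with the
true labels.

\begin{thebibliography}{99}
\bibitem{ABB} A.~N. Angelopoulos, R.~F. Barber and S.~Bates (2024).
Theoretical foundations of conformal prediction. arXiv:2411.11824.
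\bibitem{Bates} S.~Bates, E.~Cand\`es, L.~Lei, Y.~Romano and M.~Sesia
(2023). Testing for outliers with conformal p-values.
\emph{Ann. Statist.} \textbf{51}, 149--178.
\bibitem{BH} Y.~Benjamini and Y.~Hochberg (1995). Controlling the false
discovery rate: a practical and powerful approach to multiple testing.
\emph{J. R. Stat. Soc. B} \textbf{57}, 289--300.
\bibitem{BKY} Y.~Benjamini, A.~M. Krieger and D.~Yekutieli (2006).
Adaptive linear step-up procedures that control the false discovery rate.
\emph{Biometrika} \textbf{93}, 491--507.
\bibitem{BR} G.~Blanchard and E.~Roquain (2009). Adaptive false discovery
rate control under independence and dependence.
\emph{J. Mach. Learn. Res.} \textbf{10}, 2837--2871.
\bibitem{Choi} S.~Choi (2026). Conformal selection under prevalence
shift: FDR bounds and finite calibration. arXiv:2606.22336.
\bibitem{FZ} J.~A. Ferreira and A.~H. Zwinderman (2006). On the
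Benjamini--Hochberg method. \emph{Ann. Statist.} \textbf{34}, 1827--1849.
\bibitem{HJ} P.~Heesen and A.~Janssen (2014). Inequalities for the false
discovery rate (FDR) under dependence. arXiv:1410.8290.
\bibitem{JC} Y.~Jin and E.~J. Cand\`es (2022). Selection by prediction
with conformal p-values. arXiv:2210.01408.
\bibitem{KCH} E.~Kr\"onert, A.~C\'elisse and D.~Hattab (2023). FDR
control for online anomaly detection. arXiv:2312.01969.
\bibitem{KHC} E.~Kr\"onert, D.~Hattab and A.~Celisse (2024). Breakpoint
based online anomaly detection. arXiv:2402.03565.
\bibitem{MLMR} A.~Marandon, L.~Lei, D.~Mary and E.~Roquain (2022).
Adaptive novelty detection with false discovery rate guarantee.
arXiv:2208.06685. (Lemma number as quoted in \cite{KCH}.)
\bibitem{MR} D.~Mary and E.~Roquain (2021). Semi-supervised multiple
testing. arXiv:2106.13501.
\bibitem{Zrnic} T.~Zrnic, D.~L. Jiang, A.~Ramdas and M.~I. Jordan (2019).
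The power of batching in multiple hypothesis testing. arXiv:1910.04968.
\end{thebibliography}

\appendix

\section{More precision on the statement}\label{app:statement}

Some formulas of \cite{KCH} use the lower tail of the score and others
the upper tail; replacing $a$ by $-a$ exchanges the two. The proofs there
take null $p$-values to be uniform (on a grid in the empirical cases),
which presupposes that normal scores have no atoms. Strict and weak
comparisons with a normal score then agree almost surely. Beyond these
conventions, the printed Theorem~3 of \cite{KCH} differs from its proof
at two points. At both, the present work follows the proof, because the
printed version is false.

\subsection{The adjustment in case 3}
The printed statement has $\one[p_j<p_m]$ in \eqref{eq:pprime}, whereas
its proof compares the scores. These differ, since distinct scores can
have equal empirical $p$-values.

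Take $\pi=0$, continuous scores, $m=n=2$, $\nu=1$ and $\alpha'=2/3$. The
pair $(p_1,p_2)$ lies in $\{0,\frac12,1\}^2$, with mass $1/6$ at each
diagonal point and $1/12$ at each other point. So $\PP(R=2)=1/2$,
$\PP(R=1)=1/6$ and $\EE R=7/6$. The printed adjustment gives
$R^*=1+\one[p_1\le\frac12]$, whose mean is $5/3$. The level condition
then holds with $\alpha=20/21$. However, every alarm is false, so
$\FDR_1^\infty=1$.

\subsection{The choice of the normal position}
The monotonicity of $g$ is assumed in Proposition~2 of \cite{KCH} and
used to derive Theorem~3, but it is not repeated in that theorem. It is
needed if the normal position is picked after the labels are drawn.

Take case 1 with $m=2$ and $\alpha'=\pi=1/2$. Let normal $p$-values be
uniform, and let anomalous ones equal $0$ with probability $2/5$ and $1$
otherwise. Then $\PP(p_1\le\frac12)=9/20$. A normal point raises an alarm
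with probability
$\frac9{20}\cdot\frac12+\frac{11}{20}\cdot\frac14=\frac{29}{80}$, and an
anomaly with probability $\frac{32}{80}$. Hence $\EE R=61/80$ and
$\FDR_1^\infty=29/61$. On the other hand, $g(1)=7/5$ and $g(2)=3/2$, so
$\EE[g(m_0)\mid m_0\ge1]=43/30$. With this mean the level condition holds
for $\alpha=172/183$, and yet $(1-\pi)\alpha=86/183<29/61$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}
Since $\mathbf p'\le\mathbf p_m$ entrywise, $R\le R^*$. Therefore
\begin{equation}\label{eq:mono}
D_m=1\quad\Longrightarrow\quad p_m\le\alpha'R^*/m .
\end{equation}

\emph{True $p$-values.} The count $R^*$ depends only on
$S_1,\dots,S_{m-1}$, so it is independent of $p_m$ under $\PP_0$. As
$\PP_0(p_m\le x)\le x$ for all $x\ge0$, the claim follows from
\eqref{eq:mono}.

\emph{Empirical $p$-values.} Let $Y_0=S_m$, let $Y_1,\dots,Y_n$ be the
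calibration scores of $p_m$, and put
$N(s)=\#\{0\le\ell\le n:Y_\ell\ge s\}$. If $D_m=1$, then
\eqref{eq:mono}, \eqref{eq:n} and $R^*\ge1$ give
$N(Y_0)-1=np_m<\nu R^*$. Both sides are integers, so
$N(Y_0)\le\nu R^*$.

Permuting $Y_0,\dots,Y_n$ does not change $R^*$. Indeed $p'_m=0$, and for
$j<m$ the entry $p'_j$ does not involve these scores in case 2, while it
equals $(N(S_j)-1)/n$ in case 3. Under $\PP_0$, the $Y_\ell$ are i.i.d.\
and independent of the other scores that enter $\mathbf p'$. So the $n+1$
events $\{N(Y_\ell)\le\nu R^*\}$ have the same probability.

At most $\nu R^*$ of these events occur together: if $k\ge1$ of them do,
the smallest of the corresponding $k$ scores satisfies
$k\le N(Y_\ell)\le\nu R^*$. Taking expectations and using \eqref{eq:n},
\[
\PP_0(D_m=1)\le\PP_0\big(N(Y_0)\le\nu R^*\big)
\le\frac{\nu}{n+1}\,\EE_0R^*\le\frac{\alpha'}{m}\,\EE_0R^* .
\tag*{$\square$}
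\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:global}
The entries of $\mathbf p_m$ are exchangeable and $r$ is symmetric. With
the definition of $r$, this gives
\[
m\,\PP(D_m=1)=\EE\,\#\{j:p_j\le\alpha'R/m\}\ge\EE R>0 .
\]
The pair $(A_t,D_t)$ is a fixed function of the i.i.d.\ vectors
$(A_u,X_u,Z_{u,1},\dots,Z_{u,n})$ with $t-m-n<u\le t$. These pairs are
therefore i.i.d.\ along each residue class modulo $m+n$. The strong law
of large numbers on each class, followed by
Proposition~\ref{prop:local} and \eqref{eq:level}, shows that almost
surely
\[
\lim_{T\to\infty}\FDP_1^T
=\frac{(1-\pi)\,\PP_0(D_m=1)}{\PP(D_m=1)}
\le(1-\pi)\,\alpha'\,\frac{\EE_0R^*}{\EE R}
\le(1-\pi)\alpha .
\]
Since $0\le\FDP_1^T\le1$, the expectations have the same limit.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:reading}}\label{app:cor}
It suffices to show that $\EE_0R^*$ is at most each of the two means. Let
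$B\sim\mathrm{Bin}(m-1,1-\pi)$ count the normal points among the first
$m-1$, so that $\EE_0R^*=\EE g(1+B)$. Since $m_0\le1+B$, this is at most
$\EE g(m_0)$. Given that the first normal point is at position $i$, the
count $m_0$ has law $1+\mathrm{Bin}(m-i,1-\pi)$, which is stochastically
at most $1+B$. Averaging over $i$ gives
$\EE g(1+B)\le\EE[g(m_0)\mid m_0\ge1]$.
\hfill$\square$

\end{document}
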